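# One Counterexample for All Gaussian Marginalized DAGs without Visible Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalized directed acyclic graphs (mDAGs) describe the margins of Bayesian networks whose latent variables are unrestricted. Saremi (2023) showed that they become too coarse when all variables are scalar and jointly Gaussian: an mDAG with at least three visible nodes, and no edges between them, misses some Gaussian distribution. The original proof divides the graphs into three cases and derives two different covariance inequalities. We give a short proof with no cases and no estimates. If $A$ and $B$ are independent standard normal variables, no such mDAG induces the arithmetic progression $A+B,\dots,A+nB$, because every latent variable involved would contribute negatively to the covariance of $A$ and $B$. Nearby nondegenerate distributions are missed as well. The same idea determines exactly which graphs without visible edges induce all centered Gaussian distributions.

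## 1 Introduction

A Bayesian network with latent variables is observed only through its visible margin. When the latent variables are unrestricted, a latent root can absorb any other root whose children are among its own, and the set of margins does not change. Evans (2016) used this fact to reduce networks to mDAGs, in which the child sets of the roots are pairwise incomparable. A scalar Gaussian root has no room to absorb another one. For this reason, Saremi (2023) dropped the incomparability requirement and introduced pre-marginalized DAGs (pmDAGs).

The theorem on which that proposal rests is Theorem 17 of Saremi (2023), together with its Corollary 18. It concerns correlation scenarios (Fritz, 2012), which are graphs with no edges between visible nodes. It states that an mDAG of this kind with $n\ge 3$ visible nodes cannot induce every centered Gaussian distribution, even when each visible node has its own noise. The proof treats three cases. For a single common root, it bounds one covariance from below in terms of the others. For $n$ roots with $n-1$ children each, it estimates the weights to rule out strong correlation of all nodes, in the manner of Evans (2016, Lemma A.2). The remaining graphs are referred to the second case by a subgraph lemma.

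Both obstructions have a history. Inequality constraints on a single common factor go back at least to Heywood (1931). Kela et al. (2020) test general correlation scenarios by decomposing the covariance matrix. The argument closest to ours is that of Drton and Yu (2010, Lemma 1.1 and Corollary 3.2). They note that models of the present type are closed, and that a rank-one matrix is induced only if some root points to its whole support. This settles every mDAG without a root common to all visible nodes. However, the mDAG with a common root induces every rank-one covariance matrix, so this route still needs a second argument and a second counterexample.

Our first contribution is a proof that uses one matrix of rank two. It simplifies the earlier arguments in two respects:

(i) All graphs are treated together. The covariance inequalities and the subgraph lemma are replaced by the fact that a nonzero affine function vanishes at most once.

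(ii) The counterexample does not depend on the graph. This uniform statement is announced at the start of §3 of Saremi (2023), while the proof given there lets the excluded distribution vary with the graph.

As a second contribution, we replace affine functions by polynomials and obtain an exact criterion for a correlation scenario to induce every centered Gaussian distribution. None of our proofs uses a result of the papers cited above.

### 1.1 Outline

§2 We fix the graphical and probabilistic terms and write the Gaussian models in matrix form.

§3 We prove the main theorem and deduce that absorbing a root can change a Gaussian model.

§4 We prove the exact criterion. The main theorem does not depend on this section.

§5 We discuss the role of each hypothesis.

Appendix A verifies the matrix form. Appendix B treats, for completeness, the separate claim of Saremi (2023) that fitting a Gaussian pmDAG amounts to training a neural network.

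## 2 Preliminaries

Every node is a real-valued random variable. The visible nodes are $X_1,\dots,X_n$, and the latent nodes are written $Z_\ell$. We identify a centered Gaussian distribution with its covariance matrix.

### 2.1 Graphical Definitions

**Definition 1 (pmDAG, mDAG)** *A* pmDAG *is a finite directed acyclic graph whose roots are latent and whose other nodes are visible. It is an* mDAG *if the child set of a root is never contained in the child set of another root. It is a* correlation scenario *if no edge joins two visible nodes.*

**Definition 2 (private roots)** *For a pmDAG $\mathfrak G$, the pmDAG $\mathfrak G'$ is obtained by giving each visible node a new latent parent that has no other child. We call the new roots* private.

Up to the names of its roots, $\mathfrak G'$ is the graph that Saremi (2023) denotes by $\mathrm T_{\mathrm{root}(\mathfrak G)}(\iota_{\boldsymbol{\mathcal A}}(\mathfrak G))$.

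### 2.2 Probabilistic Definitions

**Definition 3 (marginal Gaussian models)** *A* deterministic structural system *on $\mathfrak G$ makes the roots independent and each visible node a measurable function of its parents. An* indeterministic structural system *draws each node from a Markov kernel given its parents. Consider the systems under which all nodes are jointly Gaussian with mean zero. We write $\mathfrak Q(\mathfrak G)$ for the set of covariance matrices of $(X_1,\dots,X_n)$ under such deterministic systems, and $\mathfrak q(\mathfrak G)$ for the corresponding set under indeterministic systems.*

We allow singular distributions in these models, since forbidding them would only make the models smaller. The main theorem supplies excluded distributions that have densities, so it holds under either convention.

### 2.3 Gaussian Correlation Scenarios

Let $\mathfrak G$ be a correlation scenario. Consider real matrices $W=[w_{i\ell}]$ with a row for each visible node and a column for each root. We call $W$ a *weight matrix* of $\mathfrak G$ if $w_{i\ell}=0$ whenever $Z_\ell$ does not point to $X_i$. Gaussian conditional expectations are linear, so

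$$
\mathfrak Q(\mathfrak G)=\{WW^\top \mid W \text{ is a weight matrix of } \mathfrak G\},
\qquad
\mathfrak q(\mathfrak G)=\mathfrak Q(\mathfrak G'). \tag{1}
$$

The routine verification is in Appendix A.

These sets are closed, as in Drton and Yu (2010). Indeed, $\sum_{i,\ell}w_{i\ell}^2=\operatorname{tr}(WW^\top)$. Thus, if $W_mW_m^\top\to\Sigma$, the weight matrices $W_m$ are bounded, and a subsequence converges to a weight matrix $W$ with $WW^\top=\Sigma$.

## 3 Marginal Instability of Gaussian mDAGs

Let

$$
\Sigma^*:=[\,1+ij\,]_{i,j=1}^n .
$$

This is the covariance matrix of $(A+iB)_{i=1}^n$ for independent standard normal variables $A$ and $B$. The next theorem contains Theorem 17 and Corollary 18 of Saremi (2023).

**Theorem 4** *Let $n\ge3$. There is a neighborhood of $\Sigma^*$ that is disjoint from $\mathfrak Q(\mathfrak G')=\mathfrak q(\mathfrak G)$ for every mDAG $\mathfrak G$ on $n$ visible nodes that is a correlation scenario. In particular, for all sufficiently small $\varepsilon>0$, none of these graphs induces the nondegenerate distribution $\mathrm{Normal}(0,\Sigma^*+\varepsilon I)$.*

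**Proof** Suppose that $\Sigma^*=WW^\top$ for a weight matrix $W$ of $\mathfrak G'$, and let $X=WZ$ with $Z$ standard normal. Put $B:=X_2-X_1$ and $A:=X_1-B$. Since $X\sim\mathrm{Normal}(0,\Sigma^*)$, the variables $A$ and $B$ are independent standard normals, and $X_i=A+iB$ almost surely. Writing $A=\sum_\ell a_\ell Z_\ell$ and $B=\sum_\ell b_\ell Z_\ell$ and comparing coefficients, we get

$$
w_{i\ell}=a_\ell+i\,b_\ell . \tag{2}
$$

Call a root *active* if $(a_\ell,b_\ell)\ne(0,0)$. At least two roots are active, because $A$ and $B$ are not proportional. For an active root, the weight in Equation 2 vanishes for at most one $i$. Such a root has at least $n-1\ge2$ children, so it is not private and belongs to the mDAG $\mathfrak G$. It cannot point to all visible nodes, since its child set would then contain that of another active root.

Hence each active root satisfies $a_\ell=-i\,b_\ell$ for some $i\ge1$, and so $a_\ell b_\ell<0$. This gives the contradiction

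$$
0=\operatorname{cov}(A,B)=\sum_{\ell\ \text{active}}a_\ell b_\ell<0 .
$$

Finally, there are finitely many mDAGs on $n$ visible nodes, up to the names of the roots. The union of the models in question is therefore closed. It misses $\Sigma^*$, so it misses a neighborhood of $\Sigma^*$. ■

Saremi (2023) uses the term *coalescence* for the deletion of a root whose child set is contained in that of another root. Instability under this operation now follows directly.

**Corollary 5** *For every $n\ge3$, there is a pmDAG on $n$ visible nodes whose model $\mathfrak q$ is changed by a coalescence.*

**Proof** Take the correlation scenario with $n$ roots, each pointing to all visible nodes. It induces every covariance matrix $\Sigma$, through $W=\Sigma^{1/2}$. After $n-1$ coalescences it is an mDAG, and Theorem 4 applies. One of these steps has therefore changed the model. ■

**Remark 6** *Avoiding the subgraph lemma also removes a small gap. The third case of the original proof treats each remaining graph as a sub-DAG of the graph in the second case, which has $n$ non-private roots. An mDAG can have more: for $n=4$, take one root for each of the six pairs of visible nodes. The proof above does not need a bound on the number of roots.*

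## 4 Saturation of Gaussian pmDAGs

We call a correlation scenario $\mathfrak H$ *saturated* if $\mathfrak Q(\mathfrak H)$ contains every positive definite $n\times n$ matrix. Polynomials of higher degree show that this property depends only on how many children the roots have.

**Theorem 7 (saturation criterion)** *A correlation scenario $\mathfrak H$ on $n$ visible nodes is saturated if and only if, for each $k=1,\dots,n$, at least $k$ of its roots have at least $n-k+1$ children.*

For square weight matrices, this count is familiar from the exact identification of structural vector autoregressions (Rubio-Ramírez et al., 2010), and we borrow their construction for sufficiency. Necessity for $k=1$ is the rank-one argument of Drton and Yu (2010).

**Proof** Suppose that $\mathfrak H$ is saturated. Its model is closed, so it contains every positive semidefinite matrix. Let $V=[\,i^{\,j-1}\,]$ be the $n\times k$ Vandermonde matrix, and choose a weight matrix with $WW^\top=VV^\top$. Then $W$ and $V$ have the same column space, which has dimension $k$. Thus $W$ has at least $k$ nonzero columns. Each lists the values at $1,\dots,n$ of a nonzero polynomial of degree less than $k$, so each has at least $n-k+1$ nonzero entries.

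Conversely, number the roots in decreasing order of their numbers of children. For $k\le n$, the root $Z_k$ then misses at most $k-1$ visible nodes. Write a given positive definite matrix as $\Sigma=[\,r_i\cdot r_j\,]$ with $r_1,\dots,r_n\in\mathbb R^n$. For $k=n,n-1,\dots,1$, choose a unit vector $u_k$ orthogonal to $u_{k+1},\dots,u_n$ and to every $r_i$ for which $Z_k$ does not point to $X_i$. This is possible because there are at most $(n-k)+(k-1)=n-1$ linear conditions.

Set $w_{ik}=r_i\cdot u_k$ for $k\le n$, and set any further columns to zero. Then $W$ is a weight matrix of $\mathfrak H$. Since the $u_k$ form an orthonormal basis, $WW^\top=\Sigma$. ■

**Example 1** *Three roots with child sets $\{X_1,X_2,X_3\}$, $\{X_2,X_3\}$ and $\{X_1\}$ have $3$, $2$ and $1$ children, so they form a saturated scenario. This recovers Example 2(b) of Saremi (2023) without solving for the weights.*

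## 5 Concluding Notes

We proved the main theorem by determining the sign of one covariance. The assumption $n\ge3$ excludes private roots from the representation of $A+iB$. The mDAG condition then forces every active root to miss a visible node, which fixes the sign of its contribution.

Neither assumption can be dropped. By Theorem 7, a common root together with the private roots is saturated when $n=2$, and Example 1 shows that nested child sets permit saturation when $n=3$. The absence of visible edges is also needed, since successive regression along a complete DAG produces every centered Gaussian distribution.

## Appendix A. The Matrix Form of the Gaussian Models

**Proof of Equation 1** Take a centered Gaussian structural system of either kind on the correlation scenario $\mathfrak G$, and let $Z$ be its vector of roots. The roots are independent. Given $Z$, the visible nodes are independent, and the law of $X_i$ depends only on its parents. Therefore

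$$
X_i=\mathbb E[X_i\mid Z]+R_i,
\qquad
\mathbb E[X_i\mid Z]=\mathbb E[X_i\mid \mathrm{pa}(X_i)]=\sum_{Z_\ell\in\mathrm{pa}(X_i)}c_{i\ell}Z_\ell ,
$$

where the last equality holds by joint Gaussianity. The residuals $R_i$ are uncorrelated with $Z$. By conditional independence, they are also uncorrelated with one another.

Give the edge from $Z_\ell$ to $X_i$ the weight $c_{i\ell}\sqrt{\operatorname{var}Z_\ell}$, and give the edge from the private root of $X_i$ the weight $\sqrt{\operatorname{var}R_i}$. This defines a weight matrix $W$ of $\mathfrak G'$ with $\operatorname{cov}(X)=WW^\top$. If the system is deterministic, the residuals vanish and the private columns can be deleted, leaving a weight matrix of $\mathfrak G$.

Conversely, a weight matrix $W$ of any correlation scenario defines the deterministic Gaussian system $X=WZ$ with $Z$ standard normal. For a weight matrix of $\mathfrak G'$, treating the private terms as the noise of the Markov kernels gives an indeterministic Gaussian system on $\mathfrak G$ with the same visible margin. ■

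## Appendix B. Further Notes on the Neural Network Duality

The duality of Saremi (2023, Corollary 27) is independent of Theorem 4. We verify it directly and state the hypothesis it needs. The construction is Saremi's, and the likelihood identity is standard.

Let $\mathfrak G$ be any pmDAG, with visible edges allowed. Let the roots be independent standard normals, and let each visible node be a linear combination of its parents. Write $\theta$ for the edge weights and $\Sigma(\theta)$ for the visible covariance.

Assign integer levels $0,\dots,d$ to the nodes, strictly increasing along edges, with exactly the roots at level $0$. Layer $l$ of the *synchronization* has a unit for each node of level $l$, each visible node of lower level, and each root with a child of level greater than $l$. For $l\ge1$, a unit whose node has level $l$ combines its parents in layer $l-1$ with the weights $\theta$. Every other unit copies its counterpart in layer $l-1$. The definition of the layers ensures that all these inputs are present.

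Let $S=\frac1m\sum_{t=1}^m x_tx_t^\top$ be the second-moment matrix of the observations, assumed positive definite. A singular $\Sigma(\theta)$ is assigned likelihood zero, and its Kullback–Leibler (KL) divergences to and from $S$ are infinite.

**Theorem 8** *The last layer of the synchronization has distribution $\mathrm{Normal}(0,\Sigma(\theta))$, and the maximum likelihood weights are the minimizers of $\mathrm{KL}(S\,\|\,\Sigma(\theta))$. If $S=\Sigma(\theta_0)$ for some $\theta_0$, they are also the minimizers of $\mathrm{KL}(\Sigma(\theta)\,\|\,S)$, and they are exactly the solutions of $\Sigma(\theta)=S$.*

**Proof** By induction on the layer, each unit holds the value of its node. The last layer consists of the visible nodes, which proves the first claim. The average negative log-likelihood is

$$
\tfrac12\left[\ln\det\Sigma(\theta)+\operatorname{tr}\!\big(\Sigma(\theta)^{-1}S\big)+n\ln2\pi\right]
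=\mathrm{KL}(S\,\|\,\Sigma(\theta))+\tfrac12\left[\ln\det S+n+n\ln2\pi\right],
$$

which proves the second. Both divergences are nonnegative and vanish exactly when $\Sigma(\theta)=S$, which proves the third. ■

**Remark 9** *The hypothesis $S=\Sigma(\theta_0)$ corresponds to the premise in Remark 21 of Saremi (2023), and it cannot be omitted. Take two visible nodes, each with its own root and no other parent. Let $S$ have unit diagonal and off-diagonal entry $\rho$, with $0<|\rho|<1$. The likelihood is greatest at $\Sigma=I$, whereas $\mathrm{KL}(\Sigma\,\|\,S)$ is least at $\Sigma=(1-\rho^2)I$.*
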